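# The Size of the k-NN Classifier: Optimal Condensing and Constant-Time Prediction without Finding the Neighbors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much simpler it is to predict the outcome of a k nearest neighbor vote than to find the voters.

For $n$ i.i.d. training points in a fixed dimension $d\ge2$, we show that the $k$-NN classifier has size $n/k^{1/(d+1)}$. This holds up to factors polynomial in $\log n$, the number of classes and the inverse of the permitted disagreement. No smoothness or margin condition is placed on the labels.

First, for every distribution without distance ties, that many weighted training points reproduce the $k$-NN prediction on almost all queries. Second, if the features have a density bounded above and below on a cube, a lookup table of that size answers almost all queries in constant time and never returns a label different from that of $k$-NN. Third, with polylogarithmically fewer bits or prototypes, no representation can guarantee to beat a coin toss at reproducing $k$-NN, even for two classes and uniform features.

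The constant-time result uses a wave equation. Averages over balls solve one, and the $k$-NN balls form a spacelike surface for it, so an energy inequality controls how fast the vote can oscillate.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** k nearest neighbor, classification, condensing, prototypes, lower bounds

## 1. INTRODUCTION

A $k$-NN classifier returns a single label, yet the usual implementation stores all $n$ training points and retrieves $k$ of them for each query. Liu, Moore and Gray [14] showed experimentally that a two-class vote can often be settled without retrieving the neighbors. Liu, Yang and Moore [15] extended the idea to many classes with the IOC algorithm, at the price of changing the voting rule. They also observed that the alternative, keeping only some prototypes, loses local detail.

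This leaves two questions. How much of the training set does the unmodified $k$-NN rule depend on? How quickly can its answer be obtained?

A textbook heuristic gives $k$-NN about $n/k$ effective parameters [10], and that many prototypes match its convergence rate when the class probabilities are smooth [8, 25]. But smoothness assumes away the local detail. Without it, the known exact methods keep the whole training set, and their query bounds are polynomial in $k$ or $n$.

We show that the right size is neither $n/k$ nor $n$, but $n/k^{1/(d+1)}$. Under the usual bounded density condition, the same size gives constant query time for all but a small fraction of queries. These guarantees hold for arbitrary class probabilities, including pure label noise. The lower bound shows that the decay of the exponent with $d$ is unavoidable.

## 2. NEAREST NEIGHBOR VOTES

The training set $\mathcal T$ consists of $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,m\}$, with $m\ge2$. The query $q$ is an independent copy of $X$. We assume $2\le k\le n/2$ and $0<\epsilon<1/2$. We also assume that there are *no ties*: $\|X-X'\|\ne\|X-X''\|$ almost surely for three independent copies. Every distribution with a density qualifies.

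The dimension $d\ge2$ is fixed, and $D=d+1$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $d$, and on the density bounds when these are assumed. Logarithms are natural. We write $\mathbb B(x,\rho)$ for a closed ball and $\omega$ for the volume of the unit ball.

Let $V_c(x)$ be the number of points of class $c$ among the $k$ nearest neighbors of $x$. The classifier $g(x)$ returns the class with most votes. All ties are broken by index. The *gap* of a vote is its largest count minus its second largest.

DEFINITION 1. *A* weighted prototype set *is a set of labeled points with positive integer weights summing to $n$. To predict at $x$, order the prototypes by distance from $x$, take the shortest initial segment of weight at least $k$, and return the class of largest weight in it.*

Both algorithms use the fact that very close votes are rare.

**Lemma 1** For every $s\ge1$, $\ \Pr[\mathrm{gap}(V(q))\le s]\lesssim s\sqrt{m\log k/k}$.

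*Proof.* Given $q$ and the distance to its $(k+1)$-st neighbor, the labels of the $k$ nearest points are i.i.d. So it suffices to treat a multinomial vector $V$ with $k$ trials and arbitrary probabilities $p_c$.

We may assume that $s\sqrt{m\log k/k}$ is below a small constant. Then $m\le k$, and $\lambda=k\max_cp_c\ge k/m$ is a large multiple of $s^2\log k$. Call $v$ *typical* if $|v_c-kp_c|\le C_1\sqrt{\lambda\log k}$ for all $c$. By Bernstein's inequality, $V$ is typical with probability at least $1-1/k$. If $\max p_c>2/3$, every typical vector has gap greater than $s$. So assume $\max p_c\le2/3$.

Continue drawing votes, and let $V^{(u)}$ be the counts after $k+u$ draws. Put $U=\lfloor c_0\sqrt{\lambda/\log k}\rfloor$. If $v$ is typical with winner $c$, then $kp_c\ge\lambda/2$. For $1\le u\le U$ and $c_0$ small enough,
$$\frac{\Pr[V^{(u)}=v+ue_c]}{\Pr[V=v]}=\prod_{i=1}^u\frac{(k+i)p_c}{v_c+i}\ge\Big(1+O\big(\sqrt{\log k/\lambda}\big)\Big)^{-U}\ge\frac12 .$$
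The map $v\mapsto v+ue_c$ is injective and raises the gap by exactly $u$. With $Z_u=\mathrm{gap}(V^{(u)})-u$, this gives
$$\Pr[V\text{ typical},\ \mathrm{gap}(V)\le s]\le2\Pr[0\le Z_u\le s].\tag{1}$$

The integer sequence $Z_u$ never increases. When $u\ge1$ and $Z_u\ge0$, the leader is unique. The next vote goes elsewhere with probability at least $1/3$, and then $Z$ decreases. So the expected number of $u\ge1$ with $0\le Z_u\le s$ is at most $3(s+1)$. Summing (1) over $u\le U$ bounds its left side by $6(s+1)/U$. ∎

From now on we fix the tolerance
$$s=\frac{\epsilon}{A_1}\sqrt{\frac{k}{m\log n}},\tag{2}$$
where the constant $A_1$ is large enough that $\Pr[\mathrm{gap}(V(q))\le8s]\le\epsilon/3$ whenever $s\ge1$.

## 3. THE CONDENSE AND LOOKUP ALGORITHMS

### 3.1 Earlier solutions and their limits

The metric tree methods of [14, 15] count points that are certainly inside or outside the neighborhood, and stop when the undecided points cannot change the result.

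An informal calculation shows the limit of this approach. Locating the query to within a fraction $\delta$ of its $k$-NN radius leaves about $\delta k$ points undecided. With noisy labels the gap is about $\sqrt k$, which forces $\delta\approx k^{-1/2}$. A table at this resolution has $nk^{d/2-1}$ entries, so it is never sublinear. Uniform subsampling does not help either, since discarding a constant fraction of the data already perturbs the counts by about $\sqrt k$.

### 3.2 High-level descriptions

Both of our algorithms work at the coarser resolution $\delta\approx k^{-1/(d+1)}$. The undecided points then far outnumber the gap, and we rely on cancellation among them.

CONDENSE creates this cancellation by sampling. It groups training points that few $k$-NN balls separate and keeps random representatives of each group.

LOOKUP relies on cancellation that is already present. However the classes are arranged, the class counts in nearby balls are close to low-degree polynomials in the center and the radius. As a result, the decision boundary misses most cells of a grid.

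### 3.3 The algorithms

For a large constant $A$, put
$$M=Am\epsilon^{-3}\log^2n,\quad t=\lceil(kM)^{1/D}\rceil,\quad R=\lceil tn/k\rceil,\quad w=\lceil k/t^d\rceil .$$
Let $B(x)$ be the ball centered at $x$ whose radius is halfway between the distances to its $k$-th and $(k+1)$-st training neighbors.

```
Procedure CONDENSE(T)
  if mM ≥ k^(1/D) then return T with unit weights
  draw unlabeled points z_1, ..., z_R from the law of X
  group the training points by their label and by
      which of B(z_1), ..., B(z_R) contain them
  cut each group into blocks of w points and at most one smaller block
  return a uniformly random point of each block, weighted by block size

Procedure LOOKUP(q)
  /* each grid cell stores the value of g if g is constant
     on that cell, and ⊥ otherwise */
  if the cell containing q stores a label then return it
  else run any exact k-NN classifier
```
**Figure 1: The two algorithms.**

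CONDENSE uses at most $n$ unlabeled points and runs in polynomial time. The table for LOOKUP can also be built in polynomial time, since $g$ is constant on each face of the arrangement of bisectors of the training points. Reading the table takes $O(1)$ arithmetic and floor operations.

### 3.4 Theoretical analysis

**Theorem 1** For every distribution without ties, with probability at least $1-\epsilon$, CONDENSE returns
$$O\big(n\,k^{-1/(d+1)}\,m^2\epsilon^{-3}\log^2n\big)$$
weighted prototypes whose prediction at $q$ is $g(q)$.

**Theorem 2** Suppose $X$ has a density $f$ on $[0,1]^d$ with $0<a\le f\le b$, and let the class probabilities be arbitrary. Put $L=m\epsilon^{-1}\log n$. There is a constant $C=C(d,a,b)$ with the following property. If $L^C\le k\le n/L^C$, there is a grid of
$$O\big(n\,k^{-1/(d+1)}L^{5d}\big)$$
congruent cubes, depending only on $n,k,m,\epsilon,d$, such that with probability at least $1-\epsilon$ the classifier $g$ is constant on the cube containing $q$.

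**Theorem 3** For every $\tau>0$ there are $c,C>0$ with the following property. Let $C\log n\le k\le n/C$, and let $\mathcal H$ be any family of binary classifiers on $[0,1]^d$ with VC dimension at most
$$c\,n\,k^{-1/(d+1)}(\log n)^{-d/(d+1)}.$$
Then there is a two-class distribution, with $X$ uniform, for which every way of choosing $h\in\mathcal H$ from the training set has $\Pr[h(q)=g(q)]\le1/2+\tau$.

**Remarks** Theorem 3 covers every representation by $S$ bits, which has VC dimension at most $S$. It also covers $S\le n$ weighted prototypes with arbitrary real coordinates, which have VC dimension $O(S\log n)$. Indeed, the distance orderings at $v$ queries are determined by the signs of at most $vS^2$ quadratic polynomials in $dS$ variables. Warren's bound [23] then allows at most $(2n)^S\,O(vS)^{dS}$ labelings.

For $k=n^\alpha$ with $0<\alpha<1$, $m=n^{o(1)}$ and fixed $\epsilon$, all three theorems give the size $n^{1-\alpha/(d+1)+o(1)}$. LOOKUP always returns the $k$-NN label, and it uses the fallback with probability at most $\epsilon$. Alternatively, labeling the cell centers by $g$ turns $k$-NN into a 1-NN rule of the same size, with disagreement at most $\epsilon$.

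The constants grow with $d$, and we do not claim that the dependence on $m$ or $\epsilon$ is optimal.

## 4. PROOFS

### 4.1 Proof of Theorem 1

If $mM\ge k^{1/D}$, the claimed bound is $\Omega(n)$ and there is nothing to prove. Otherwise, for large $A$,
$$\log n\le t\le k/12,\qquad R\le n,\qquad 1/n\le\epsilon/A,\qquad w\lesssim k/t^d .$$
Moreover,
$$w^2\lesssim k^2t^{-D}\le\frac kM,\qquad s^2=\frac kM\cdot\frac{A\log n}{A_1^2\epsilon},\tag{3}$$
so $s\ge w\ge1$.

**The sampled balls overlap little.** Seen from $z_i$, the $n$ training points and the $R-1$ other centers appear in uniformly random order. If $B(z_i)$ contains $12t$ other centers, then at least $12t$ of the first $k+12t$ points in this order are centers. That count is hypergeometric with mean at most $2t$, so this has probability at most $2^{-12t}$. With probability at least $1-1/n$, it happens for no $i$.

Assume so, and fix any $x\in\mathbb R^d$. Cover space by $O(1)$ cones with apex $x$ and angular diameter at most $60^\circ$. Among the balls that contain $x$ and are centered in one cone, take the one whose center is farthest from $x$. It contains all the other centers. Hence every point lies in $O(t)$ sampled balls.

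**There are few groups.** Insert the bounding spheres in order of decreasing radius. Each earlier ball that meets the new ball $B$ contains a ball of the same radius as $B$ lying in the threefold dilate of $B$. Comparing volumes shows that there are $O(t)$ such earlier balls.

Their spheres cut the new sphere into $O(t^{d-1})$ pieces, and each piece adds at most one cell to the arrangement. So the final arrangement has $O(Rt^{d-1})=O(nt^d/k)$ cells. Almost surely no training point lies on a sphere. The number of blocks is therefore at most
$$n/w+O(mnt^d/k)=O(nk^{-1/D}mM),$$
which is the stated size.

**Blocks are rarely split.** Given $\mathcal T$, the balls $B(z_1),\dots,B(z_R),B(q)$ are i.i.d. Take a union bound over pairs of training points. With probability at least $1-1/n$, every pair separated by no $B(z_i)$ is separated by $B(q)$ with conditional probability at most $3\log n/R$. Condition on $\mathcal T$ and centers for which this holds.

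Let $W_c$ be the weight of the class-$c$ prototypes in $B(q)$, and let $W=\sum_cW_c$. For fixed $q$, blocks contribute independently and $\mathbb EW_c=V_c(q)$. A block with $i$ points inside $B(q)$ and $i'$ outside contributes variance $ii'$, which is the number of its pairs separated by $B(q)$. The blocks contain at most $nw/2$ pairs in all. Averaging over $q$, both $\sum_c\mathbb E(W_c-V_c)^2$ and $\mathbb E(W-k)^2$ are at most
$$\frac{nw}{2}\cdot\frac{3\log n}{R}\lesssim k^2t^{-D}\log n\lesssim\frac{A_1^2\epsilon}{A}\,s^2,$$
by (3). For large $A$, Chebyshev's inequality gives $|W-k|\le s$ and $\max_c|W_c-V_c|\le s$, except with probability $\epsilon/3$.

**The winner is preserved.** The prototypes in $B(q)$ form an initial segment of weight $W$. The segment used for prediction has weight in $[k,k+w)$. The two segments are nested, so they differ by weight at most $s+w\le2s$. Every class total used for prediction is thus within $3s$ of $V_c(q)$, and the prediction is $g(q)$ whenever the gap exceeds $6s$. By (2), the total failure probability is at most $2/n+2\epsilon/3\le\epsilon$. ∎

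### 4.2 The k-NN balls form a spacelike surface

Multiply all coordinates by $\ell=(n/k)^{1/d}$. Let $f_c(x)$ be the original density times the probability of class $c$, both evaluated at $x/\ell$, and let $f_0=\sum_cf_c\in[a,b]$. A subset $E$ of the scaled cube then receives $k\int_Ef_c$ points of class $c$ in expectation.

Extend these functions periodically, and let $\mathbb T$ be the torus of side $\ell$. Define the population $k$-NN radius $r(x)$ by
$$\int_{\mathbb B(x,r(x))}f_0=1 .$$
It lies between the constants $r_1=(b\omega)^{-1/d}$ and $r_2=(a\omega)^{-1/d}$.

**Lemma 2** The function $r$ is $(1-\kappa)$-Lipschitz, where $\kappa=a/(2b)$.

*Proof.* Let $r=r(x)$ and $y=\|x-x'\|$, with $(1+y/r_1)^{d-1}\le2$. The ball $\mathbb B(x',r+y)$ contains $\mathbb B(x,r)$, so its mass is at least $1+a\omega dr^{d-1}y$. Reducing its radius by $\kappa y$ removes mass at most $b\omega d(r+y)^{d-1}\kappa y\le a\omega dr^{d-1}y$. Thus $r(x')\le r+(1-\kappa)y$. For distant points, subdivide the segment joining them. ∎

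Partition $\mathbb T$ into cubes $K$ of sufficiently small side $\delta$, with centers $x_K$. Define boxes of centers and radii by
$$Q_K=K\times I_K,\qquad I_K=\{\rho:|\rho-r(x_K)|\le(\sqrt d+1)\delta\}.$$
For $x\in K$, the interval $I_K$ contains $r(x)\pm\delta$. The next lemma is the main step. It assumes no continuity of $\varphi$.

**Lemma 3** Let $\varphi$ be measurable on $\mathbb T$ with $|\varphi|\le b$, and let $G(x,\rho)=\int_{\mathbb B(x,\rho)}\varphi$. Let $e_K(\varphi)$ be the distance in $L^\infty(Q_K)$ from $G$ to the polynomials in $(x,\rho)$ of degree at most $2d$. Then the average of $e_K(\varphi)^2$ over all $K$ is
$$O(\delta^{d+1}\log k+k^{-2}).$$

*Proof.* For a real trigonometric polynomial $\psi$, let $u(x,\rho)$ be its average over $\mathbb B(x,\rho)$. Averaging multiplies the Fourier coefficient at $\xi\in(2\pi/\ell)\mathbb Z^d$ by $j(\rho\|\xi\|)$, where $j(y)$ is the multiple of $y^{-d/2}J_{d/2}(y)$ with $j(0)=1$. The Bessel equation and the standard Bessel estimates give
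$$j''+\frac Dy\,j'+j=0,\qquad |j(y)|+|j'(y)|\lesssim(1+y)^{-D/2}.$$
Hence $u$ satisfies the Darboux equation [12]
$$u_{\rho\rho}+\frac D\rho\,u_\rho=\Delta_xu.\tag{4}$$

*Step 1: energy on a spacelike graph.* Put $\mathcal E=(u_\rho^2+\|\nabla_xu\|^2)/2$. By (4),
$$\partial_\rho\mathcal E-\mathrm{div}_x(u_\rho\nabla_xu)=-Du_\rho^2/\rho\le0 .$$
Let $\rho_0=r_1/2$, and let $\gamma\ge\rho_0$ be a $(1-\kappa)$-Lipschitz function on $\mathbb T$. Integrating over the region $\rho_0\le\rho\le\gamma(x)$ gives
$$\int_{\mathbb T}\big(\mathcal E+u_\rho\nabla_xu\cdot\nabla\gamma\big)(x,\gamma(x))\,dx\le\int_{\mathbb T}\mathcal E(x,\rho_0)\,dx .$$
Since $\|u_\rho\nabla_xu\|\le\mathcal E$, the left integrand is at least $\kappa\mathcal E$.

Say that $\psi$ has *frequency* $\lambda\in\{2,4,8,\dots\}$ if its spectrum lies in $\lambda/2<\|\xi\|\le\lambda$, and frequency $1$ if it lies in $\|\xi\|\le1$. Applying Parseval's identity to the right side, we obtain for such $\psi$
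$$\int_{\mathbb T}\mathcal E(x,\gamma(x))\,dx\lesssim\lambda^{2-D}\|\psi\|_2^2.\tag{5}$$

*Step 2: other derivatives.* Let $\nabla^i$ denote all derivatives of order $i$ in $(x,\rho)$. Use (4) to eliminate repeated $\rho$-derivatives. Every derivative of order $1\le i\le D$ then becomes a combination of first derivatives of the functions $\partial_x^\nu u$ with $|\nu|\le i-1$. The coefficients are bounded for $\rho\ge\rho_0$. Each $\partial_x^\nu u$ is the ball average of $\partial^\nu\psi$, so (5) yields
$$\int_{\mathbb T}\|\nabla^iu(x,\gamma(x))\|^2dx\lesssim\lambda^{2i-D}\|\psi\|_2^2 .$$
If $\lambda\ge2$, this also holds for $i=0$. To see it, write $\psi=\sum_h\partial_h\psi_h$ with $\psi_h=\partial_h\Delta^{-1}\psi$, and apply (5) to each $\psi_h$, using $\|\psi_h\|_2\le2\|\psi\|_2/\lambda$.

The boxes $Q_K$ have disjoint interiors and are covered by the graphs $\gamma=r+v$ with $|v|=O(\delta)$. Lemma 2 applies to all these graphs. Integrating over $v$,
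$$\sum_K\int_{Q_K}\|\nabla^iu\|^2\lesssim\delta\,\lambda^{2i-D}\|\psi\|_2^2.\tag{6}$$

*Step 3: uniform approximation on boxes.* If $\lambda\delta\ge1$, the Sobolev inequality on $D$-dimensional cubes of side $1/\lambda$ gives
$$\sup_{Q_K}|u|^2\lesssim\sum_{i=0}^D\lambda^{D-2i}\int_{Q_K}\|\nabla^iu\|^2 .$$
If $\lambda\delta<1$, the Bramble–Hilbert lemma [4] gives a polynomial $p$ of degree at most $d$ with
$$\sup_{Q_K}|u-p|^2\lesssim\delta^D\int_{Q_K}\|\nabla^Du\|^2 .$$
Multiplying by $\omega\rho^d$ converts averages to integrals and raises the degree by $d$. In both cases (6) implies
$$\Big(\sum_Ke_K(\psi)^2\Big)^{1/2}\lesssim\sqrt\delta\,\|\psi\|_2.\tag{7}$$

*Step 4: summing frequencies.* Let $\varphi^*$ be the average of $\varphi$ over balls of radius $1/k$. Since $G$ is $O(1)$-Lipschitz in $x$, this replacement changes $G$ by $O(1/k)$.

Split $\varphi^*$ into orthogonal pieces $\psi_\lambda$ of frequencies $\lambda=1,2,4,\dots$. For $\lambda>k$, the bound on $j$ gives $\|\psi_\lambda\|_2\lesssim(k/\lambda)\|\varphi\|_2$. Applying Cauchy–Schwarz to the other $O(\log k)$ pieces gives $\sum_\lambda\|\psi_\lambda\|_2\lesssim\sqrt{\log k}\,\|\varphi\|_2$.

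The left side of (7) is a seminorm that is continuous on $L^2$. Therefore
$$\sum_Ke_K(\varphi^*)^2\lesssim\delta\log k\cdot b^2\ell^d .$$
Dividing by the number $\ell^d\delta^{-d}$ of cubes proves the lemma. ∎

### 4.3 Proof of Theorem 2

Taking $C$ large makes $n$, and hence $L$, larger than any prescribed constant. By (2), $\sqrt k/(A_1L)\le s\le\sqrt k$, so $s\ge1$.

Choose $\delta$ so that $\ell/\delta$ is an integer and
$$\tfrac12k^{-1/D}L^{-2}\le\delta\le k^{-1/D}L^{-2}.$$
Subdivide each cube $K$ into $J^d$ subcubes, where $J=\lceil L^3\rceil$. These subcubes form the grid, and there are $O(nk^{-1/D}L^{5d})$ of them.

**Most cubes are good.** Call $K$ *good* if it is farther than $r_2+1$ from the boundary of the scaled cube and $k\,e_K(f_c)\le s/2$ for all $c=0,\dots,m$. By Lemma 3 and Markov's inequality, the fraction of cubes that are not good is
$$O\Big(\frac1\ell+\frac{m(k^2\delta^D\log k+1)}{s^2}\Big)=O(\epsilon/L).$$

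**Counts are nearly polynomial on good cubes.** Let $N_c(E)$ count the training points of class $c$ in $E$, and let $N_0$ count all training points. Balls and differences of two balls have bounded VC dimension. The relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1] show that, with probability at least $1-1/n$, all such subsets $E$ of the cube and all $c$ satisfy
$$\Big|N_c(E)-k\int_Ef_c\Big|\lesssim\sqrt{k\,\mathrm{vol}(E)\log n}+\log n.\tag{8}$$

Assume (8) and fix a good $K$. Every ball with parameters in $Q_K$ differs from $\mathbb B(x_K,r(x_K))$ in volume $O(\delta)$. So $N_c-k\int f_c$ differs between these two balls by $O(\sqrt{k\delta\log n}+\log n)$, which is at most $s/2$. Take the polynomials from Lemma 3, multiply them by $k$, and add the value of $N_c-k\int f_c$ on the central ball. This gives polynomials $P_0,\dots,P_m$ of degree at most $2d$ with
$$|N_c(\mathbb B(x,\rho))-P_c(x,\rho)|\le s\quad\text{throughout }Q_K.\tag{9}$$

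**The polynomials determine the vote.** Let $x\in K$. At radii $r(x)\pm\delta$, the expected total count is $k\pm\Omega(k\delta)$. Since $d\ge2$, we have $k\delta\ge k^{2/3}L^{-2}/2$, which dominates both $s$ and the error in (8). So $P_0(x,\rho)=k$ has a solution $\rho\in I_K$.

For *any* such solution, $\mathbb B(x,\rho)$ contains $k\pm s$ training points. These points and the $k$ nearest neighbors are nested sets, so they differ in at most $s$ points. Thus
$$|P_c(x,\rho)-V_c(x)|\le2s\qquad(c=1,\dots,m).\tag{10}$$

For distinct classes $c,c'$, define
$$S_{cc'}=\{x\in K:\ \exists\rho\in I_K,\ P_0(x,\rho)=k,\ P_c(x,\rho)-P_{c'}(x,\rho)>4s\}.$$
By (10), class $c$ strictly beats $c'$ throughout $S_{cc'}$. Conversely, $V_c(x)-V_{c'}(x)>8s$ implies $x\in S_{cc'}$.

**Few subcubes meet a boundary.** By quantifier elimination [1], $S_{cc'}$ is defined by $O(1)$ polynomial sign conditions of degree $O(1)$. Its boundary in $K$ therefore lies in the zero set of a nonzero polynomial of degree $O(1)$.

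Within a unit cube, the $y$-neighborhood of such a zero set has volume $O(y)$ [24]. So the $m(m-1)$ boundaries together meet a fraction $O(m^2/J)=O(\epsilon/L)$ of the subcubes of $K$.

Suppose that $q$ lies in a good cube, its subcube meets none of these boundaries, and its gap exceeds $8s$. If $c=g(q)$, then $q\in S_{cc'}$ for every $c'\ne c$. By connectedness the whole subcube lies in all these sets, so $g=c$ on it.

The query is independent of $\mathcal T$ and has bounded density. By (2), the total failure probability is $\epsilon/3+O(\epsilon/L)\le\epsilon$. ∎

### 4.4 Proof of Theorem 3

Use labels $\pm1$ and the scaling of Section 4.2, with $f_0=1$. Let $r=\omega^{-1/d}$, so that balls of radius $r$ have volume one. We will choose small constants $\theta$ and $c_1$, in that order. Put
$$\Lambda=(c_1k/\log n)^{1/D}.$$
Taking $C$ large makes both $\Lambda$ and $\ell$ large.

**The distribution.** As $y\to\infty$, $j(y)$ is a positive constant times $y^{-D/2}\big(\cos(y-D\pi/4)+O(1/y)\big)$. So a constant fraction of the lattice frequencies with $\Lambda\le\|\xi\|\le2\Lambda$ satisfy $|j(r\|\xi\|)|=\Theta(\Lambda^{-D/2})$. Let $\Xi$ contain one frequency from each such pair $\pm\xi$. Its size is
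$$F=\Theta\big((\ell\Lambda)^d\big)=\Theta\big(c_1^{d/D}\,nk^{-1/D}(\log n)^{-d/D}\big).$$

With independent standard Gaussians $a_\xi,b_\xi$, set
$$\psi(x)=F^{-1/2}\sum_{\xi\in\Xi}\big(a_\xi\cos(\xi\cdot x)+b_\xi\sin(\xi\cdot x)\big),\qquad U(x)=\int_{\mathbb B(x,r)}\psi .$$
Each $\psi(x)$ is standard normal. Each $U(x)$ is centered normal with the same standard deviation $\sigma=\Theta(\Lambda^{-D/2})$.

With high probability the gradient of $\psi$ is bounded by a polynomial in $n$. A union bound over a net of polynomial size then gives $\|\psi\|_\infty\le H:=C_2\sqrt{\log n}$ with probability at least $1-1/n$. On this event let $\mathbb E[Y\mid X=x]=\psi(x)/H$. Otherwise use fair labels.

**The k-NN rule follows the sign of $U$.** Suppose $\|\psi\|_\infty\le H$ and $\mathbb B(q,r)$ lies in the cube. The sum of the labels in this ball has mean $kU(q)/H$ and variance at most $k$. The number of points in it has mean $k$ and variance at most $k$. By nesting, the sum of the $k$ nearest labels differs from $kU(q)/H$ by at most $2\sqrt k$ in expected absolute value.

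If $|U(q)|>\theta\sigma$, Markov's inequality shows that $g(q)\ne\mathrm{sign}\,U(q)$ with probability at most
$$\frac{2H}{\theta\sigma\sqrt k}=O(\sqrt{c_1}/\theta).$$
Let $\chi(y)$ be $y/(\theta\sigma)$ clipped to $[-1,1]$. Since $\Pr[|U(q)|\le\theta\sigma]\le\theta$,
$$\mathbb E\,|g(q)-\chi(U(q))|\lesssim\theta+\sqrt{c_1}/\theta+1/\ell+1/n.\tag{11}$$

**No small family correlates with $U$.** For a fixed classifier $h$, let $\Phi_h=\mathbb E_q[h(q)\chi(U(q))]$. As a function of the Gaussian coefficients, $\Phi_h$ is odd and so has mean zero. By Cauchy–Schwarz and orthogonality of the Fourier modes, its Lipschitz constant is at most
$$\frac{\max_{\xi\in\Xi}|j(r\|\xi\|)|}{\theta\sigma\sqrt F}=O\Big(\frac1{\theta\sqrt F}\Big).$$

A family of VC dimension $v$ has an $L^1$ cover $\mathcal H'$ of radius $\theta$ with $\log|\mathcal H'|=O(v\log(1/\theta))$ [11]. Gaussian concentration gives
$$\mathbb E\max_{h\in\mathcal H'}\Phi_h\lesssim\frac1\theta\sqrt{\frac{v\log(1/\theta)}F}.\tag{12}$$

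Choose $\theta$, then $c_1$, then the constant $c$ of the theorem sufficiently small, and take $C$ sufficiently large. By (11) and (12),
$$\theta+\mathbb E\max_{h\in\mathcal H'}\mathbb E_q[h(q)g(q)]\le2\tau .$$
Fix Gaussian coefficients for which this holds with the outer expectation taken over $\mathcal T$ alone. Every data-dependent choice of $h\in\mathcal H$ then has $\mathbb E[h(q)g(q)]\le2\tau$, which is the claim. ∎

## 5. RELATED WORK

The closest results on query time concern *chromatic* nearest neighbor queries. Mount et al. [19] treat constant $k$ and $m$, with a running time that depends on how clearly one class dominates near the query. Van der Horst, Löffler and Staals [22] allow arbitrary $k$ and $m$, and obtain linear space and $O(n^{5/6}\,\mathrm{polylog}\,n)$ query time in the Euclidean plane. Their guarantee covers worst-case data and every query. Theorem 2 needs i.i.d. data and a typical query, and in return gives constant time in every fixed dimension.

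Condensing goes back to Hart [9]. Its modern guarantees [6, 7] concern the 1-NN rule and depend on the geometric separation of the classes. Xue and Kpotufe [25] and Györfi and Weiss [8] relabel about $n/k$ prototypes and retain the convergence rate of $k$-NN under smoothness and margin conditions; see also [13]. Theorem 3 shows that, without such conditions, so few prototypes may agree with $k$-NN only at chance level.

The exponent $d/(d+1)$ has relatives in discrepancy and approximation theory. These include Beck's Fourier lower bounds [2], the $\varepsilon$-approximations of Matoušek, Welzl and Wernisch [17], Makovoz's stratified sampling [16], and the entropy bounds of Siegel and Xu [20]. Applied with additive error $\sqrt k$, the approximations of [17] have size about $(n/\sqrt k)^{2d/(d+1)}$, which is sublinear only when $k>n^{1-1/d}$.

Theorem 1 localizes that kind of bound without any regularity assumption on the distribution. Its proof borrows Stone's cone argument [21], the volume argument for systems of balls from Miller et al. [18], and the grouping of rarely separated points from Chazelle and Welzl [5]. The energy inequality in Lemma 3 is classical for wave equations. To our knowledge, its use along the $k$-NN radius function is new, as is the resulting bound on the decision boundary.
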